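\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\err}{\operatorname{err}}

\title{A Simple Proof of the Linear Runtime of\\ Evolutionary Neural Architecture Search on \textsc{Uniform}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary neural architecture search (ENAS) designs neural networks by mutating and selecting architectures. In its first runtime analysis, Lv, Qian and Sun showed that the (1+1)-ENAS algorithm solves the classification problem \textsc{Uniform} of size $n$ in expected time $\Theta(n)$, with local as well as global mutation. We give a short proof of this result that treats both mutations at once and needs no formula for the fitness. The upper bound holds because one extra block can remove all errors from the worst classified sector. The lower bound holds because a perfect classifier has at least $n$ blocks. All four original runtime theorems follow, including the explicit bound $63n/4$.
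\end{abstract}

\section{Introduction}

Choosing the architecture of a neural network by hand is laborious, and evolutionary neural architecture search (ENAS) leaves this choice to an evolutionary algorithm. Runtime analysis asks how many architectures the algorithm evaluates before it finds a best one.

\citet{fischer2023} began the runtime analysis of evolving the parameters of a fixed network. \citet{lv2024} turned to the architecture itself. They introduced the problem \textsc{Uniform} and proved four theorems on the expected runtime of the (1+1)-ENAS algorithm: it is at most $63n/4$ and $\Omega(n)$ with local mutation, and $O(n)$ and $\Omega(n)$ with global mutation. The last three bounds assume that each block count starts uniformly at random between $0$ and $n/4$. Later work considers populations \citep{lv2024pop} and multiclass classification \citep{lv2025}.

The proof of \citet{lv2024}, which is the simplest earlier one we know, has several layers. It derives a formula for the fitness in six cases and uses it to partition the solutions on two levels. It then examines the transitions of local mutation case by case, and bounds the drift of global mutation through multinomial and Poisson sums. The analysis of \citet{lv2025} also builds on a fitness formula and a two-level partition.

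This paper shows that none of these steps is needed on \textsc{Uniform}. Its contributions are the following.
\begin{itemize}
\item We replace the formula, the partition and the transition cases by a single repair step, which improves a trained network without knowing what its training has produced (Lemma~\ref{lem:repair}).
\item We obtain both upper bounds by counting repairs (Theorem~\ref{thm:upper}).
\item We obtain both lower bounds by counting blocks (Theorem~\ref{thm:lower}).
\end{itemize}

The probabilistic ideas are standard. Adding up waiting times for improvements is the fitness-level method \citep{wegener2003}, and counting large improvements before small ones follows the two phases of \citet{lv2024}. Finding an improving move by comparison with an optimum is familiar from, e.g., \citet{neumann2007}. Considering only the mutations that consist of one operation is common in genetic programming \citep{durrett2011}. The lower bound is an instance of the identity of \citet{wald1944}.

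\section{Preliminaries}

This section recalls the networks and the algorithm of \citet{lv2024}. We write $[k..l]$ for the set of integers from $k$ to $l$.

\subsection{Neural Architecture}

A network takes a point of the plane as input and outputs the OR of its \emph{blocks}. A block of type A, B or C is the AND of one, two or three threshold neurons, respectively. It \emph{covers} the points on which it outputs $1$. An architecture, or \emph{solution}, is a triple $x=(n_A,n_B,n_C)$ of nonnegative block counts. Its size is $|x|=n_A+n_B+n_C$.

\subsection{ENAS Algorithm}

The (1+1)-ENAS algorithm has a parameter $s\in\mathbb{N}^+$. It performs step 1 once and steps 2 and 3 in every generation.
\begin{enumerate}
\item \textbf{Initialization}: Draw each block count of $x_0$ uniformly from $[0..s]$.
\item \textbf{Mutation}: Draw a number $K$, and apply $K$ independent random operations to a copy of the current solution.
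\item \textbf{Selection}: Keep this offspring unless its fitness is lower than that of its parent.
\end{enumerate}
An operation chooses a type uniformly at random. With probability $1/3$ each, it then adds a block of this type, removes one, or changes one into another type. Removing or changing a nonexistent block has no effect. \emph{Local} mutation has $K=1$, and \emph{global} mutation has $K-1\sim\mathrm{Pois}(1)$. We use only the two numbers
\[
p=P(K=1),\qquad \mu=\mathbb{E}[K].
\]
They are $p=\mu=1$ for local mutation, and $p=1/e$, $\mu=2$ for global mutation.

\section{Analyzing the Problem}

This section states the problem and its fitness function, and proves the two lemmas on which the runtime analysis rests. Sets of area zero are ignored throughout.

\subsection{Problem Definition}

Let $n\geq 6$ be a multiple of $4$. Cut the unit disk into $n$ equal sectors, numbered $1,\dots,n$ in cyclic order. The chord of a sector splits it into a \emph{triangle} of area $\tau$ and a \emph{segment} of area $\sigma$. We have $\tau>\sigma$, since the triangle contains the points of the sector within distance $\cos(\pi/n)$ of the origin, and these make up a fraction $\cos^2(\pi/n)\geq 3/4$ of the sector.

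\begin{definition}[\textsc{Uniform}]
The positive part of sector $k$ is its triangle if $k\equiv1\pmod 4$, its segment if $k$ is even, and the whole sector if $k\equiv3\pmod 4$. All other points of the disk are negative.
\end{definition}

\subsection{Fitness Function}

The training strategy of \citet[Definition 2]{lv2024} fixes the biases and relative angles of the neurons in each block. As a result, an A-type block covers a segment, a B-type block a sector, and a C-type block a triangle, each up to a rotation about the origin. Training chooses these rotations optimally.

Call a choice of rotations a \emph{placement}. Its \emph{error} is the total area of the uncovered positive points and the covered negative points.

\begin{definition}[Fitness]
Let $\err(x)$ be the least error of a placement of the blocks of $x$. The fitness of $x$ is the accuracy $f(x)=1-\err(x)/\pi$.
\end{definition}

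The positive part of each sector has the shape of one block, so the optimal solutions are those with $\err(x)=0$.

\citet{lv2024} evaluate the fitness with every block fitted into one of the $n$ sectors. We call this \emph{aligned} training and adopt it in the main text. Their strategy can also be read as \emph{free} training, which allows all rotations and gives a different fitness function. Our results hold under both readings. Only Lemma~\ref{lem:repair} needs a separate argument for free training, given in the Appendix.

\subsection{Sector Repair}

Both lemmas use the fact that sector $3$ is entirely positive, so that any number of blocks can be put there without harm.

\begin{lemma}\label{lem:basic}
Every solution $x$ has $\err(x)\leq n\tau/2+n\sigma$. If $x$ is optimal, then $|x|\geq n$.
\end{lemma}

\begin{proof}
Put all blocks into sector $3$. Then only positive points are misclassified, and these fill $n/2$ triangles and at most $n$ segments.

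Each block lies in a wedge of angle $2\pi/n$ at the origin. Fewer than $n$ blocks therefore leave some open wedge uncovered, and the positive points in any open wedge have nonzero area.
\end{proof}

\begin{lemma}\label{lem:repair}
For every non-optimal solution $x$, there is a block type whose addition lowers $\err(x)$ by at least $\sigma$, and by at least $2\tau/3$ if $\err(x)>n\sigma$.
\end{lemma}

\begin{proof}
Take a best aligned placement, and let $k$ be a sector with the largest error $\varepsilon$. Each triangle and each segment is classified entirely correctly or entirely wrongly, so $\varepsilon\in\{\sigma,\tau,\sigma+\tau\}$. Hence $\varepsilon\geq\sigma$. If $\err(x)>n\sigma$, then $\varepsilon>\sigma$ and thus $\varepsilon\geq\tau$.

Move all blocks of sector $k$ into sector $3$, and add one block that covers exactly the positive part of sector $k$. Sector $k$ now has no error, and no other sector has become worse. So the addition lowers $\err(x)$ by at least $\varepsilon$.
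\end{proof}

This proof gives $\tau$ in place of $2\tau/3$. The weaker constant lets the same statement serve for free training.

\section{Runtime Analysis}

Let $T$ be the number of generations until the current solution is optimal. We bound $\mathbb{E}[T]$ for local and global mutation together.

\subsection{Upper Bound}

Our first theorem contains Theorems 1 and 3 of \citet{lv2024}.

\begin{theorem}\label{thm:upper}
From any initial solution, the (1+1)-ENAS algorithm solves \textsc{Uniform} in expected time $\mathbb{E}[T]\leq 63n/(4p)$. This bound is $63n/4$ for local mutation and $63en/4$ for global mutation.
\end{theorem}

The idea is to wait for the additions supplied by Lemma~\ref{lem:repair}. Selection ensures that no other mutation undoes the progress they make.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each non-optimal solution, fix a block type as in Lemma~\ref{lem:repair}. Call a generation a \emph{success} if $K=1$ and the operation adds a block of the type fixed for the parent. Until the optimum is found, each generation is a success with probability $p/9$, whatever happened before.

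The error of the current solution never increases, and by Lemma~\ref{lem:basic} it starts at no more than $n\tau/2+n\sigma$. While it exceeds $n\sigma$, each success lowers it by at least $2\tau/3$, so $3n/4$ successes suffice to bring it to at most $n\sigma$. Each further success lowers it by at least $\sigma$, so $n$ more suffice to bring it to zero. We thus wait at most $7n/4$ times, each time for at most $9/p$ generations in expectation. Hence $\mathbb{E}[T]\leq 63n/(4p)$.
\end{proof}

\subsection{Lower Bound}

Our second theorem contains Theorems 2 and 4 of \citet{lv2024}.

\begin{theorem}\label{thm:lower}
For $s\leq n/4$, the (1+1)-ENAS algorithm needs expected time $\mathbb{E}[T]\geq 15n/(8\mu)$ to solve \textsc{Uniform}. This bound is $15n/8$ for local mutation and $15n/16$ for global mutation.
\end{theorem}

The idea is that the solution must grow to size $n$, and only additions make it grow.

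\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N_t$ be the number of additions drawn in generation $t$, whether or not the offspring is kept. Then $\mathbb{E}[N_t]=\mu/3$, and Lemma~\ref{lem:basic} gives $n\leq|x_0|+\sum_{t=1}^{T}N_t$. The event $T\geq t$ is decided before generation $t$, so it is independent of $N_t$. Taking expectations,
\[
n\leq\frac{3s}{2}+\sum_{t\geq1}P(T\geq t)\,\frac{\mu}{3}
\leq\frac{3n}{8}+\frac{\mu}{3}\,\mathbb{E}[T]. \qedhere
\]
\end{proof}

We have not optimized the constants. The calculations inside the proofs of \citet{lv2024} lead to upper bounds $9n$ and $15n$, which are smaller than ours, and to lower bounds $3n/4$ and $n/5$, which Theorem~\ref{thm:lower} improves.

\section{Conclusion}

The expected runtime of the (1+1)-ENAS algorithm on \textsc{Uniform} is $\Theta(n)$ because one block repairs one sector and $n$ blocks are necessary. The argument also explains why local and global mutation behave alike. It uses their distributions only through $p$ and $\mu$, so every fixed distribution of $K$ with $p>0$ and $\mu<\infty$ gives the same order of growth. It would be interesting to apply such repair steps to problems whose fitness has no known formula.

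\section*{Appendix}

The proof for aligned training is complete. This part extends it to free training. Write $m=n/4$ and $z^+=\max\{z,0\}$.

Free training cannot be handled by assuming that a best placement is aligned. For example, the least aligned error of $x=(3m+1,0,0)$ is $2m\tau$, attained by covering the $3m$ positive segments. Put the spare block into sector $3$ and turn it by a small angle $\delta$. For fixed $n$, it then covers area $\Theta(\delta)$ of a positive triangle and only $O(\delta^2)$ of a negative one, so the error decreases.

\begin{proof}[Proof of Lemma~\ref{lem:repair} for free training]
A best placement exists by compactness. Call the disk of radius $\cos(\pi/n)$ the \emph{core}, and the rest of the unit disk the \emph{ring}. A set of rays from the origin of total angle $w$ has area $\alpha w$ in the core and $\beta w$ in the ring, where $\alpha\geq3\beta$ because $\cos^2(\pi/n)\geq3/4$. Segments and A-type blocks lie in the ring, while a B/C-type block covers the core part of each of its rays. No block meets two odd sectors.

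\emph{Case 1: $n_B+n_C<2m$.} In a best placement, some odd sector meets no B/C-type block. Its triangle is positive and its core part is uncovered. Adding a C-type block on this triangle lowers the error by at least $\frac34(\tau+\sigma)\geq\max\{\sigma,2\tau/3\}$.

\emph{Case 2: $n_B+n_C\geq2m$.} We claim that
\begin{equation}\label{eq:free}
\err(x)=(u+v)\sigma,\qquad u=(m-n_C)^+,\quad v=\bigl(2m+(m-n_B)^+-n_A\bigr)^+.
\end{equation}
This implies the lemma. Indeed, it gives $\err(x)\leq n\sigma$, and we gain $\sigma$ by adding a C-type block if $u>0$, or an A-type block if $v>0$.

To attain this error, put $\min\{n_C,m\}$ C-type blocks into distinct sectors $k\equiv1\pmod4$, and $\min\{n_B,m\}$ B-type blocks into distinct sectors $k\equiv3\pmod4$. Give each remaining odd sector one of the remaining B/C-type blocks. The errors are now $u$ covered negative segments and $2m+(m-n_B)^+$ uncovered positive segments. Use the A-type blocks on the latter, and put all spare blocks into sector $3$.

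Conversely, consider any placement. At least $u$ sectors $k\equiv1\pmod4$ meet no C-type block. On each ray of such a sector, either a B-type block covers the negative segment part, or the positive core part is uncovered. As $\alpha\geq\beta$, each such sector has error at least $\sigma$.

Group the sectors $k\not\equiv1\pmod4$ into triples $(4l-2,4l-1,4l)$, $l\in[1..m]$. Let $R_l$ consist of the segments of the two even sectors, together with the middle segment if no B-type block meets the middle sector. All points of $R_l$ are positive. Let $w_-$ and $w_+$ be the total angles over which the core is covered in the two even sectors, and let $w=w_-+w_+$. These covered core points contribute error $\alpha w$.

The B/C-type blocks cover area at most $\beta w$ of the two even segments. A C-type block that meets the middle sector is the middle triangle turned by some $\delta\in[-w_-,w_+]$. Any point of the middle segment that it covers leaves this segment when turned back by $\delta$. On each circle about the origin the segment is one arc, so all such points lie within angle $w_+$ of one end of the arc or within $w_-$ of the other. They therefore have area at most $\beta w$.

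Thus the B/C-type blocks cover area at most $2\beta w\leq\alpha w$ of $R_l$. The error in the triple is then at least the area of $R_l$ not covered by A-type blocks. The sets $R_l$ contain at least $2m+(m-n_B)^+$ segments in total, and the A-type blocks cover area at most $n_A\sigma$. So the triples have total error at least $v\sigma$, which proves \eqref{eq:free}.
\end{proof}

Finally, the theorems also hold if the formula in Lemma 1 of \citet{lv2024} is taken as the definition of the fitness. In our notation it reads
\[
\err(x)=(2m-n_B-n_C)^+\,\tau+\bigl((\min\{n_B-m,\,m-n_C\})^++v\bigr)\sigma .
\]
This is at most $n\tau/2+n\sigma$, and it vanishes only if $n_A\geq2m$ and $n_B+n_C\geq2m$, which gives Lemma~\ref{lem:basic}. If $n_B+n_C<2m$, adding a C-type block lowers it by at least $\tau$, and otherwise it coincides with \eqref{eq:free}. This gives Lemma~\ref{lem:repair}.

\end{document}
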